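# Capacitated Single-Item Stochastic Inventory Control with Linear Costs and Three Lead Times Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single-item stochastic inventory control with convex costs, backlogging and independent demands has an FPTAS when the lead time is a fixed constant. We prove that, unless P = PSPACE, this does not extend to capacitated orders with three lead times that are part of the input. Consider three suppliers with time-invariant lead times and capacities, no procurement cost, unit holding and backlogging costs, and independent demands that need not be identically distributed. It is PSPACE-hard to approximate the optimal cost over $T$ periods within a factor $1+T^{-12}$. If capacities and linear costs may vary over time, it is PSPACE-hard to approximate it within $T^k$ for every fixed $k$, even with one order per period and lead times in $\{0,2,L\}$. Both results hold for polynomially bounded data, and for both integer and divisible orders.

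## 1 Introduction

In single-item stochastic inventory control, a planner places orders over a finite horizon so as to minimize the expected cost of procurement, holding and backlogging. Halman, Klabjan, Mostagir, Orlin and Simchi-Levi [HKM+09] studied this problem with convex costs and independent discrete demands. They proved it #P-hard and gave a fully polynomial time approximation scheme (FPTAS), that is, a $(1+\epsilon)$-approximation running in time polynomial in the input size and $1/\epsilon$. Their scheme also handles order capacities and a constant lead time. They asked whether an FPTAS still exists once the assumption of a constant lead time is relaxed.

The assumption can be relaxed in two ways. The lead time may be long but common to all orders, in which case the state remains one-dimensional. Or it may differ between orders, so that one order can overtake another. We show that the second relaxation rules out an FPTAS, unless P = PSPACE, as soon as three lead times are allowed. In our instances the longest lead time grows with the input, and the demands are independent but not identically distributed.

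Our first result (Theorem 5.4) concerns three capacitated suppliers with lead times $0$, $2\delta$ and $3\delta$. Ordering is free, and a unit of stock or backlog costs one per period. Only the demand distribution changes over time. We prove that approximation within $1+T^{-12}$ is PSPACE-hard.

Our second result (Theorem 6.3) allows the capacities and the linear holding and backlogging costs to vary over time, as in [HKM+09]. There is at most one order per period, with a known lead time in $\{0,2,L\}$. Approximation within any fixed power of $T$ is then PSPACE-hard. If numbers may be exponentially large, so is approximation within $2^{N^{1-\gamma}}$, where $N$ is the input size and $\gamma>0$ is fixed.

The #P-hardness in [HKM+09] requires large numbers, whereas our results, apart from the exponential factor, hold for unary input. They also use no setup costs and no integrality. With divisible orders, each of our instances is a linear program over the scenario tree. Moreover, unless PSPACE = MA, near-optimal policies do not have polynomial-size circuits. So even unlimited preprocessing cannot produce an efficiently usable substitute for the compact value functions of [HKM+09].

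The method is to use the outstanding orders as a memory. After a rare and large fluctuation in demand, the planner recovers as quickly as the capacities allow. The size of the fluctuation determines when recovery ends, and the cost at that moment measures a partial sum of the orders that were outstanding. Independent demands can therefore impose linear constraints on the pipeline. Some of these constraints force the planner to reorder whatever arrives, which preserves the memory. The third lead time lets the memory be rearranged, so that any subset sum can be measured.

Sections 2 and 3 give the notation and the model. Section 4 presents the problem from which we reduce. Sections 5 and 6 prove the two main results, and Section 7 gives extensions. We first discuss earlier work.

**Literature review**

The method of [HKM+09] was developed into a framework for dynamic programs with a scalar state in [HKL+14] and [HN19]. An FPTAS for lot-sizing with a positive lead time and linear holding, backlogging and disposal costs appears in [HOS12]. Both [HOS12] and [HN19] also prove inapproximability results in oracle models. An additive scheme for a fixed state dimension is given in [CDJ14]. For the capacitated problem with linear costs and a common lead time, [LRST08] gives a 2-approximation even under correlated demands. Theorem 6.3 shows that this guarantee also fails to extend to three lead times.

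When orders cannot cross, the inventory position is a sufficient state [Kap70]. Two suppliers with consecutive lead times also admit a simple optimal policy [Fuk64], whereas base-stock policies can fail with three [FSYZ06]. Wang [Wan26] surveys order crossover and gives further structural counterexamples. These are statements about the form of optimal policies. In [GKWZ26], crossover makes it NP-hard to find the best lead-time scenario for a given production plan. We know of no published hardness of approximation for a convex single-item model with independent demands and explicit data.

PSPACE-hardness of decision making under uncertainty goes back to [Pap85]. It is proved for multistage stochastic programs in [DS06], with probabilities that depend on the decisions. Section 4 rests on known ideas. It takes the interactive proof for PSPACE [LFKN92, Sha92], in the form given by Shen [She92], and writes the prover's mixed strategies as linear inequalities, as one does for Markov decision processes [Man60]. Our contribution is the realization of such inequalities in a single-item inventory system.

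## 2 Notation

For real $x$, let $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Intervals are real intervals, and
$$\operatorname{dist}(x,[\alpha,\beta])=(\alpha-x)^++(x-\beta)^+ .$$
The indicator of a statement $A$ is $\mathbf 1[A]$. Logarithms are in base two. Symbols introduced within a construction are local to its section.

## 3 Problem statement

An instance consists of a horizon $T$, a list of orders, and the following data for $t=1,\dots,T$:

- $D_t$: the demand in period $t$, given by a list of nonnegative integer values and their rational probabilities;
- $h_t^+,h_t^-$: the nonnegative unit costs of holding and backlogging.

Each order has a placement period, a deterministic lead time and an integer capacity. The planner chooses its quantity between zero and the capacity. Procurement is free (see Section 7.1).

In period $t$, the planner first places that period's orders. Next, all orders due in period $t$ arrive, including new ones with lead time zero. Then $D_t$ occurs, and unmet demand is backlogged. Let $I_t$ be the inventory level at the end of period $t$. Initially $I_0=0$ and nothing is on order.

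**Assumption 3.1.** *The demands $D_1,\dots,D_T$ are independent.*

A policy specifies each quantity as a function of the demands in earlier periods. The optimal value is
$$z^*=\min\; E\sum_{t=1}^T\left(h_t^+I_t^++h_t^-I_t^-\right).$$
To approximate within a factor $\rho$ is to return a number in $[z^*,\rho z^*]$. In Theorems 5.4 and 6.3, the upper bounds on $z^*$ use integer policies and the lower bounds hold for all real-valued policies. Both theorems therefore apply to either version of the problem.

Our instances have two kinds of randomness. *Coins* are fair binary events, and *spikes* are rare, large changes in demand. The *regular run* of a policy is its trajectory when no spike occurs, viewed as a function of the coins. If the first spike occurs in period $t$, then all orders placed up to and including period $t$ agree with the regular run for the same coins.

## 4 A hard covering game

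A *covering game* has variables $v_1,\dots,v_n$, each designated a *coin* or a *decision*. A *literal* is $v_j$ or $1-v_j$. There are $M\ge1$ constraints
$$\sum_{\lambda\in C_\ell}\lambda\ge b_\ell,\qquad \ell=1,\dots,M,$$
where $C_\ell$ is a set of literals on distinct variables and $b_\ell\in\{1,\dots,|C_\ell|\}$.

The coins are independent and uniform on $\{0,1\}$. A *strategy* gives each decision a value in $[0,1]$, as a function of the coins of smaller index. Its *loss* is $\sum_\ell(b_\ell-\sum_{\lambda\in C_\ell}\lambda)^+$. The game is *won* if some $\{0,1\}$-valued strategy always has loss zero. It is *lost* if every strategy has expected loss at least $1/2$.

**Problem:** Covering game
**Instance:** *A covering game that is either won or lost.*
**Question:** *Is it won?*

**Theorem 4.1.** *The covering game problem is PSPACE-hard.*

*Proof.* We reduce from the truth of a quantified 3-CNF formula, which is PSPACE-complete [SM73]. Let the formula have variables $u_1,\dots,u_k$ and $s$ clauses. Put $R=(s+k)(k+1)$. Let $q$ be the least power of two with $q\ge4R$, and let $\mathbb F$ be the field with $q$ elements.

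We define polynomials $F_R,\dots,F_0$ on $\mathbb F^k$, starting from $F_R=1$. Step $i$ is associated with a coordinate $j=j(i)$. Given a point $u$, let $g$ be the univariate polynomial obtained from $F_i$ by fixing all other coordinates as in $u$. Set $F_{i-1}(u)=\Gamma_i(u,g)$, where $\Gamma_i(u,g)$ is one of
$$c(u)g(u_j),\qquad g(0)g(1),\qquad 1-(1-g(0))(1-g(1)),\qquad (1-u_j)g(0)+u_jg(1).$$
Here $c$ is the multilinear polynomial of a clause containing $u_j$.

We apply the first operation once for each clause. We then apply the second or third for each universal or existential quantifier, respectively, beginning with the innermost. After each of these $s+k$ operations we apply the fourth to all $k$ coordinates. This restores multilinearity and preserves the values on $\{0,1\}^k$. Hence every $F_i$ has degree at most two in each variable, and $F_0(0)$ is the truth value of the formula. Each $\Gamma_i(u,g)$ depends on at most three coordinates of $u$.

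The game begins with decisions $\nu_{0,a}$ for $a\in\mathbb F$. For $i=1,\dots,R$ it continues with:

- decisions $\mu_{i,g}$, one for each polynomial $g$ of degree at most two;
- $\log q$ coins, encoding an element $r_i\in\mathbb F$;
- decisions $\nu_{i,a}$ for $a\in\mathbb F$.

Let $u^0=0$, and obtain $u^i$ from $u^{i-1}$ by setting coordinate $j(i)$ to $r_i$. We require $\nu_{0,1}\ge1$, and $0\ge\nu_{R,a}$ for $a\ne1$. For all $i\ge1$ and all $a$, we also require
$$\sum_{g:\,\Gamma_i(u^{i-1},g)=a}\mu_{i,g}\ \ge\ \nu_{i-1,a},\qquad\quad \nu_{i,a}\ \ge\sum_{g:\,g(r_i)=a}\mu_{i,g}.\tag{1}$$

The index set of each sum depends on at most $3\log q$ coins. We write one copy of the inequality for each outcome of these coins. To its left side we add the number of these coins that differ from that outcome, which is a sum of literals. Moving the variables on the right to the left, as complementary literals, gives polynomially many covering constraints.

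Let $g_i$ be the restriction of $F_i$ to the line through $u^{i-1}$ in direction $j(i)$. Then $\Gamma_i(u^{i-1},g_i)=F_{i-1}(u^{i-1})$ and $g_i(r_i)=F_i(u^i)$.

If the formula is true, take $\mu_{i,g}=\mathbf 1[g=g_i]$ and $\nu_{i,a}=\mathbf 1[a=F_i(u^i)]$. The initial and final constraints hold, and so does (1). The copies for other coin outcomes hold because their right sides are at most one. So the game is won.

If the formula is false, fix any strategy and put $\omega_i=\sum_{a\ne F_i(u^i)}\nu_{i,a}$. Let $e_i'$ and $e_i''$ be the total violations of the two families in (1) at step $i$. Summing each family over the incorrect values of $a$ gives
$$\sum_{g\ne g_i}\mu_{i,g}\ge\omega_{i-1}-e_i',\qquad \omega_i\ge\sum_{g:\,g(r_i)\ne g_i(r_i)}\mu_{i,g}-e_i''.$$
The element $r_i$ is independent of $g_i$ and the $\mu_{i,g}$, and any $g\neq g_i$ agrees with $g_i$ in at most two points. Therefore
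$$E\omega_i\ge(1-2/q)E\omega_{i-1}-E(e_i'+e_i'').$$
Finally, $\omega_0\ge\nu_{0,1}$, and $\omega_R$ is the violation of the final constraints. The expected loss is thus at least $(1-2/q)^R\ge1/2$. ∎

## 5 Three stationary suppliers

In this section $h_t^+=h_t^-=1$ for all $t$. We fix a covering game with $n$ variables and $M$ constraints.

### 5.1 Preliminaries

Let
$$\delta=3n,\quad L=3\delta,\quad H=4\delta,\quad B=LH+3\delta,\quad K=2n+M,\quad T=(6n+3K+3)\delta,\quad p=T^{-9}.$$
Note that $T\ge54$, $T\ge 12n\delta$, $T\ge9nM$ and $B\le T^2$. The following suppliers are available in every period.

| Supplier | Lead time | Capacity | Nominal quantity | Order in period $t$ |
|---|---|---|---|---|
| fast | $0$ | $2H$ | $H$ | $H+f_t$ |
| medium | $2\delta$ | $4$ | $2$ | $2+m_t$ |
| slow | $3\delta$ | $2B$ | $B$ | $B+y_t$ |

We call $f_t,m_t,y_t$ *deviations*, and set them to zero for $t\le0$. The *nominal demand* of period $t$ is the sum of the nominal quantities of the suppliers with lead time less than $t$. The demand $D_t$ is the nominal demand minus a random term $\eta_t$. Thus
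$$I_t=I_{t-1}+f_t+a_t+\eta_t,\qquad\text{where } a_t=m_{t-2\delta}+y_{t-3\delta}.$$

We say that period $(r-1)\delta+c$, with $1\le c\le\delta$, lies in *row* $r$ and *lane* $c$. Every order arrives in the lane in which it was placed. Let $O_t$ be the sum of the deviations outstanding at the end of period $t$. Let $O_t(c)$, the *content* of lane $c$, be the part of this sum belonging to that lane. In period $t$ only the content of the lane of $t$ can change, and it changes by $O_t-O_{t-1}$. So keeping $O_t$ constant preserves the content of every lane.

For $0\le i\le L$, let $W(t,i)$ be $I_t$ plus the deviations that are outstanding at the end of period $t$ and arrive by period $t+i$. Then
$$\begin{aligned}
W(t,i)&=I_t+a_{t+1}+\dots+a_{t+i}&&(i\le2\delta),\\
W(t,2\delta+c)&=W(t,2\delta+c-1)+y_{t-\delta+c}&&(1\le c\le\delta),\\
W(t,L)&=I_t+O_t.
\end{aligned}\tag{2}$$
For $i\le L$, the deviations placed after period $t$ contribute at most
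$$\rho_i=iH+2(i-2\delta)^+$$
to $I_{t+i}$ in absolute value.

### 5.2 Construction

**Variables.** Variable $v_j$ owns lanes $3j-2$, $3j-1$ and $3j$. Its third lane is meant to hold $2v_j-1$, and its first two lanes together are meant to hold $1-2v_j$. These values are written in periods $t_j,t_j+1,t_j+2$, where
$$t_j=6j\delta+3j-2.$$
If $v_j$ is a coin, we call $t_j$ a *coin period* and set $\eta_{t_j}=(H+1)\xi_j$, where $\xi_j=2v_j-1$.

**Readings.** A *reading* is a set $X$ of lanes together with an interval that should contain their total content. We use $K$ readings:

- For each $j$, the three lanes of $v_j$, with interval $\{0\}$.
- For each $j$, lane $3j$, with interval $[-1,1]$.
- For each $\ell$, the lanes of the literals of $C_\ell$, with interval $[2b_\ell-|C_\ell|,\delta]$. Here the literal $v_j$ has lane $3j$, and $1-v_j$ has lanes $3j-2$ and $3j-1$.

All these intervals lie in $[-\delta,\delta]$. Reading $k$ takes place at time $\tau_k=(6n+3k)\delta$.

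**Tests.** A *test* $(t,i,[\alpha,\beta])$ asks that $W(t,i)\in[\alpha,\beta]$ in the regular run. Its *window* consists of periods $t,\dots,t+i$.

There is a *position test* $(t,L,\{0\})$ for each $L<t\le\tau_K$, with these exceptions:

- if $v_j$ is a coin, we omit $t_j-L$, $t_j+1-L$ and $t_j$;
- if $v_j$ is a decision, we omit $t_j+1$.

For a reading $(X,[\alpha,\beta])$ at time $\tau$, we add the tests

- $(\tau,\delta,[\alpha,\beta])$;
- $(\tau,i,\{0\})$ for $2\delta\le i<L$;
- $(\tau+c-1,1,\{0\})$ for each lane $c\notin X$;
- $(\tau+\delta+c-1,1,\{0\})$ for each lane $c\in X$.

There are at most $2T$ tests, and none is located at a coin period. Only the window of a position test can contain a coin period. In that case it contains exactly one, say $t+d$, and $1\le d\le L-2$.

**Spikes.** Consider a test $(t,i,[\alpha,\beta])$. Put $\kappa=H+1$ if its window contains a coin period, and $\kappa=0$ otherwise. Put $\gamma_{-1}=\alpha$ and $\gamma_{1}=\beta$. For each sign $\sigma=\pm1$, the test contributes the spike
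$$\eta_t=\sigma(\rho_i-\kappa)-\gamma_\sigma\qquad\text{with probability }p.$$
In a period other than a coin period, $\eta_t=0$ with the remaining probability. The $\eta_t$ are independent.

Tests that share a period have $\kappa=0$ and different values of $i$. Since $H>2\delta$, the spikes of a period are distinct and nonzero, so the planner can tell which one occurred. We have $|\eta_t|\le B$, and $\eta_t=0$ for $t\le L$. All demands are therefore nonnegative.

### 5.3 Analysis

Let $\theta_t=H+1$ if $t$ is a coin period, $\theta_t=1$ if $t-1$ is a coin period, and $\theta_t=0$ otherwise. Fix a policy, all spikes, and all coins except $\xi_j$. Changing $\xi_j$ from $-1$ to $1$ raises $I_{t_j}$ by $2H+2$. The only order that can respond and arrive in the next period is the fast one, so
$$\text{this change raises } I_{t_j+1}\text{ by at least }2.\tag{3}$$
Hence $E|I_t|\ge\theta_t$ for every $t$, conditional on any pattern of spikes.

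We measure the error of the regular run by
$$\mathrm{err}=\sum_{t:\,\theta_t=0}|I_t|+\sum_{\text{tests}}\operatorname{dist}(W(t,i),[\alpha,\beta]).$$

**Lemma 5.1.** *There is a number $Z_0\le T-1$, computable in polynomial time, such that every policy has expected cost at least $Z_0+\frac p4E[\mathrm{err}]$.*

*Proof.* Fix a test and a sign $\sigma$, and suppose that the corresponding spike is the only one. Write $I'$ for the resulting inventory, and keep $W$ for the regular run. If the window contains a coin period $t+d$, let $\xi$ be its sign. For $0\le k\le i$,
$$\sigma I'_{t+k}\ \ge\ \varphi_k:=\sigma\big(W(t,k)-\gamma_\sigma\big)+\rho_i-\rho_k-\kappa+\sigma\kappa\xi\,\mathbf 1[k\ge d],\tag{4}$$
where the last term is absent if there is no coin.

Call the recovery *early* if the window contains a coin and $\sigma\xi=-1$. Call it *timely* otherwise. Put $J=i-2$ in the early case and $J=i-1$ in the timely case. In the timely case $\varphi_i=\sigma(W(t,i)-\gamma_\sigma)$. Therefore
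$$\sum_{k=0}^i|I'_{t+k}|\ \ge\ \sum_{k=0}^J\varphi_k+\mathbf 1[\text{timely}]\,\big(\sigma(W(t,i)-\gamma_\sigma)\big)^+.\tag{5}$$

Take expectations in (5) and add the results for the two signs. The index $J$ is independent of the values $W(t,k)$, and has the same distribution for both signs. So the terms $\sigma W(t,k)$ in the first sum cancel. What remains of that sum is an explicit number $g\le2(L+1)B\le2T^3$, which does not depend on the policy. Recovery is timely with probability at least $1/2$, so the last terms of (5) contribute at least $\frac12E\operatorname{dist}(W(t,i),[\alpha,\beta])$.

Let $\pi_0$ be the probability of no spike. For each test, let $\pi$ be the probability that a specified one of its two spikes is the only spike. This is the same for both signs. All spike probabilities sum to at most $4Tp\le1/2$, so $\pi_0\ge1/2$ and $\pi\ge p/2$. Define
$$Z_0=\pi_0\sum_s\theta_s+\sum_{\text{tests}}\pi\Big(g+2\sum_{s\text{ outside the window}}\theta_s\Big).$$
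Discarding the scenarios with two or more spikes gives the claimed lower bound. Since $\sum_s\theta_s\le n(H+2)\le T/2$, we also have $Z_0\le T/2+2Tp(2T^3+T)\le T-1$. ∎

We next extract a strategy from the regular run.

**Lemma 5.2.** *If the game is lost, then $E[\mathrm{err}]\ge1/(4T)$ for every policy.*

*Proof.* For a lane $c$ owned by $v_j$, let $o(c)=O_{t_j+2}(c)$. Put $w_j=o(3j)$.

*The contents are preserved.* Call a period $t$ *good* if $\theta_t=0$ and $t$ has a position test. By (2), $\sum_{t\text{ good}}|O_t|\le\mathrm{err}$. A period in $(L,\tau_K]$ that is not good lies in one of the first two lanes of some $v_j$, and is at most $t_j+1$. So if $t\in(t_j+2,\tau_K]$ lies in a lane of $v_j$, both $t$ and $t-1$ are good. At every reading time $\tau$, it follows that
$$\sum_c|O_\tau(c)-o(c)|\le2\,\mathrm{err}.$$

*The readings are accurate.* We have $O_\tau(c)=a_{\tau+c}+a_{\tau+\delta+c}+y_{\tau-\delta+c}$. For the reading $(X,[\alpha,\beta])$ at time $\tau$, this gives
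$$\sum_{c\in X}O_\tau(c)=W(\tau,\delta)-I_\tau-\sum_{c\notin X}a_{\tau+c}+\sum_{c\in X}a_{\tau+\delta+c}+\sum_{c\in X}y_{\tau-\delta+c}.$$
Each $a_t$ here equals $W(t-1,1)-I_{t-1}$, and $W(t-1,1)$ is tested against zero. By (2), each $y$ is a difference of two quantities tested against zero. In the resulting bound on the distance from $[\alpha,\beta]$, no term of $\mathrm{err}$ is used more than twice. Together with the previous step,
$$\operatorname{dist}\Big(\sum_{c\in X}o(c),[\alpha,\beta]\Big)\le4\,\mathrm{err}\qquad\text{for every reading.}\tag{6}$$

*The coins are recorded.* Let $v_j$ be a coin, write $t=t_j$, and put $\tilde w=O_{t-1}(3j)+I_{t+1}$. Then
$$w_j=O_{t-1}(3j)+O_{t+2}-O_{t+1}=\tilde w+O_{t+2}-W(t+1,L).$$
Period $t+2$ is good and period $t+1$ has a position test, so $|w_j-\tilde w|\le\mathrm{err}$. By (6), $\operatorname{dist}(\tilde w,[-1,1])\le5\,\mathrm{err}$.

Fix the other coins, and use subscripts $\pm$ for the two values of $\xi_j$. The content $O_{t-1}(3j)$ does not depend on $\xi_j$, so (3) gives $\tilde w_+\ge\tilde w_-+2$. Consequently both $\tilde w_+-1$ and $\tilde w_-+1$ lie in $[-5\,\mathrm{err}_-,5\,\mathrm{err}_+]$. Thus $E|\tilde w-\xi_j|\le10E[\mathrm{err}]$, and $E|w_j-\xi_j|\le11E[\mathrm{err}]$.

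*The strategy.* For a decision $v_j$, let $2v_j-1$ be the point of $[-1,1]$ nearest to $w_j$. This depends only on earlier coins. For every variable we now have $E|w_j-(2v_j-1)|\le11E[\mathrm{err}]$.

Apply (6) to the three lanes of each variable. It shows that the sum of $o(c)$ over the lanes of any literal $\lambda$ differs from $2\lambda-1$ by at most $15E[\mathrm{err}]$ in expected absolute value. Applying (6) to the reading of $C_\ell$ then yields
$$2E\Big(b_\ell-\sum_{\lambda\in C_\ell}\lambda\Big)^+\le(15n+4)E[\mathrm{err}].$$
The expected loss is at most $10nM\,E[\mathrm{err}]\le2T\,E[\mathrm{err}]$. Since the game is lost, it is at least $1/2$. ∎

**Lemma 5.3.** *If the game is won, some integer policy has expected cost at most $Z_0+16T^6p^2$.*

*Proof.* In every period, choose $f_t\in[-H,H]$ to minimize $|I_{t-1}+f_t+a_t|$. We call this the *fast rule*.

*Before the first spike.* Follow a winning strategy, and let $w_j=2v_j-1\in\{-1,1\}$. Create a *token* of value $-w_j$ in period $t_j+1$, and one of value $w_j$ in period $t_j+2$. When a token is created, and whenever it arrives, dispatch it by setting either $m_t$ or $y_t$ to its value. All other $m_t$ and $y_t$ are zero. A token thus stays in its lane and advances two or three rows at a time.

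For a reading of $X$ at the end of row $r$, route the tokens in lanes of $X$ to arrive in row $r+1$, and the other tokens to arrive in row $r+2$. The successive rows prescribed for a token, starting with its row of creation, differ by at least two. Every such difference is a sum of twos and threes, so the routes exist.

In the regular run, a coin gives $I_{t_j}=(H+1)\xi_j$ and $I_{t_j+1}=\xi_j$, because $a_{t_j+1}=0$. All other $I_t$ are zero. Also $O_t=0$, except that $O_{t_j+1}=-w_j$. So $|I_t|=\theta_t$ for all $t$, and all position tests hold. The tests of the readings hold by the routing and because the strategy wins.

At every tested period, $|W(t,k)|\le2n+1\le\delta$. For a position test, (2) also gives $|W(t,L-2)|=|y_{t-1}+y_t|\le2$.

*After the first spike.* Suppose that it has sign $\sigma$ and belongs to the test $(t,i,[\alpha,\beta])$. Set $m_s=-2\sigma$ for the later medium orders that arrive by period $t+i$. Set all other later $m_s$ and $y_s$ to zero. We show that if no further spike occurs, the bounds used in Lemma 5.1 hold with equality.

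First, $\varphi_k\ge0$ for $k\le J$. If the window has no coin, then $\varphi_k\ge H-2\delta$. If it has a coin, then $i=L$ and $\gamma_\sigma=0$, and there are three cases.

- For $k=L-2$, we have $\varphi_k\ge-2+2(H+2)-2(H+1)=0$.
- For $k<L-2$, we have $\varphi_k\ge H-\delta$.
- For $k=L-1$ with timely recovery, we have $\varphi_k\ge H-\delta$.

The first two bounds remain true if the last term of (4) is deleted, so they also apply in period $t+d$ before the coin is seen. By induction, the fast rule chooses $-\sigma H$ in periods $t+1,\dots,t+J$, and $|I'_{t+k}|=\varphi_k$ for $k\le J$.

In period $t+J+1$, the choice $-\sigma H$ would give $\sigma I'=\varphi_{J+1}$. In the timely case this lies in $[-2\delta,0]$, because the test holds. In the early case it equals $\sigma W(t,L-1)-H$. Both values lie in $[-2H,0]$, so the fast rule brings the inventory to zero.

From then on $|a_s|\le3$, and the fast rule keeps the inventory at zero except at coins. Any later coin period $t_j$ lies beyond the window and still has $a_{t_j+1}=0$. So (5) holds with equality, its last term is zero, and $|I'_s|=\theta_s$ outside the window.

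The scenarios with at most one spike therefore contribute exactly $Z_0$. The others have total probability at most $(4Tp)^2/2$. The inventory changes by at most $H+3+B\le2T^2$ per period, so each of them costs at most $2T^4$. ∎

**Theorem 5.4.** *Consider instances with three suppliers having time-invariant capacities and lead times $0,2\delta,3\delta$, where $\delta$ is part of the input. Let procurement be free, let $h_t^+=h_t^-=1$, and let the demands be independent, with distributions that may depend on $t$. It is PSPACE-hard to approximate $z^*$ within $1+T^{-12}$, for integer or divisible orders, even if all integers in the input are at most $T^9$. In particular, there is no FPTAS unless P = PSPACE, even for unary input.*

*Proof.* The construction takes polynomial time. If the game is lost, Lemmas 5.1 and 5.2 give $z^*\ge Z_0+T^{-10}/16$. If it is won, Lemma 5.3 gives
$$z^*\le Z_0+16T^{-12}\le Z_0+T^{-10}/32\le T.$$
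In that case $(1+T^{-12})z^*\le z^*+T^{-11}<Z_0+T^{-10}/16$, since $T\ge54$. An approximation therefore decides the game, and Theorem 4.1 completes the proof. ∎

## 6 Time-varying costs and capacities

When costs may vary over time, the cost of recovering from a spike can be made negligible compared with the cost of failing a test. This turns the small gap of Section 5 into a large ratio. We also arrange that only one lead time is long.

### 6.1 Construction

Fix a covering game and put $r=2n$. Time is divided into *rounds* $0,\dots,K$ of $r$ *slots* each. A slot consists of six periods, called *steps*. Slot $kr+c$, with $1\le c\le r$, is *cell* $c$ of round $k$.

**Labels.** From round 1 on, the cells are labeled by the $2n$ literals. In rounds $1,\dots,n+1$ the labels are $v_1,1-v_1,\dots,v_n,1-v_n$. Cell $2j-1$ of round $j+1$ is the *writing slot* of $v_j$.

We then process $\ell=1,\dots,M$ in turn. At most $r^2$ *swap rounds* bring the literals of $C_\ell$ into the last $|C_\ell|$ cells. The labels of a swap round are those of the preceding round with two adjacent ones exchanged. A round $k_\ell$ with unchanged labels follows, and we put $s_\ell=(k_\ell+1)r-|C_\ell|$. One more round with unchanged labels, $K=k_M+1$, ends the horizon. Let
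$$S=(K+1)r,\quad T=6S,\quad L=6r,\quad H=3S,\quad B=(M+6)H\le T^2,$$
and let $G\ge T$ be an integer parameter.

**Orders.** At step 2 of every slot $s$ there is a *slow order* $y_s$, with capacity $B$ and lead time $L$. Each slot $s>r$ also has a quantity $z_s\in[0,1]$, and we put $z_s=0$ for $s\le r$. Normally $z_s$ is a *quick order*, placed at step 4 with capacity one and lead time zero. There are three exceptions.

- In the even cells of round 1 its capacity is zero.
- In the writing slot of a coin, $z_s$ is that coin. It is subtracted from the demand at step 1, and we say that it arrives then.
- If a swap round exchanges the labels of slots $s$ and $s+1$, then $z_s$ has lead time two, and $z_{s+1}$ is placed early, at step 5 of slot $s$, with lead time zero.

There is at most one order per period. Let $\hat z$ list the $z_s$ in order of arrival, that is, with $z_s$ and $z_{s+1}$ exchanged at each swap. Let $U_t$ be the total capacity of the quick orders placed by period $t$. Let $\kappa_s$ be the number of coins in slots $1,\dots,s$.

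**Demands and costs.** In round 0 all costs are zero, and we put $N_t=0$. For period $t$ in a slot $s>r$, the table defines a *planned level* $N_t$ and a cost. Unlisted costs are zero. A slot $s$ is *checked* if $s\ge2r$ and it is not a writing slot.

| Step | Planned level $N_t$ | Cost |
|---|---|---|
| 1 | $-2H$ | |
| 2 | $(\ell+4)H-U_t$ if $s=s_\ell+r$; otherwise $2H$ | $G^2I_t^-$ if $s=s_\ell+r$ |
| 3 | $2H-U_t$ | $GI_t^-$ if $s>2r$ |
| 4 | $-n$ | |
| 5 | $-n$ | $I_t^++I_t^-$ if $s$ is checked |
| 6 | $-H+s-r-\kappa_s$ | $GI_t^+$ if $s>2r$ |

Apart from coins and spikes, the demand in period $t$ is $N_{t-1}-N_t$, plus $B$ if a slow order is due in that period. Here $N_0=0$. The spikes are independent across periods, and are as follows.

- At step 4 of each slot $r<s\le S-r$, in period $t_0$, a *surge* raises the demand by $2H-U_{t_0}$, or a *slump* lowers it by $H-s+\kappa_s$. Each has probability $1/G$.
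- At step 5 of the last slot of round $k_\ell$, in period $t_0$, the *$\ell$th large surge* raises the demand by $(\ell+4)H-U_{t_0}+b_\ell$. It has probability $1/G^2$.

The planned level rises only at step 2, and then by at most $B$. It falls by at least $H$ at steps 1 and 4. So all demands are nonnegative. Each takes at most three values, none larger than $B$.

### 6.2 Analysis

Let $\Delta_t$ be the sum of $y_s-B$ over the slow orders that have arrived by period $t$, plus the sum of the $z_s$ that have arrived. Then $I_t$ equals $N_t+\Delta_t$, minus the surges and plus the slumps so far. In the regular run, define
$$P_s=\sum_{j\le s}(y_j-B+z_j),\qquad Q_s=\sum_{j\le s}\hat z_j-\sum_{j\le s-r}z_j-n,\qquad Y_\ell=\sum_{j=s_\ell+1}^{(k_\ell+1)r}z_j.$$
At step 5 of a slot $s>r$, the regular inventory is $P_{s-r}+Q_s$.

**Lemma 6.1.** *A policy of expected cost $Z$ induces a strategy of expected loss at most $TZ$. An integer policy induces a $\{0,1\}$-valued strategy.*

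*Proof.* Suppose that the only spike is a surge in slot $s$. The quantities fixed before it are exactly $y_j$ and $z_j$ for $j\le s$. At step 3 of slot $s+r$, in period $t$, the inventory is
$$P_s+(\text{sum of the }z_j\text{ with }j>s\text{ that have arrived})-(U_t-U_{t_0}).$$
Slots $s+1,\dots,s+r$ contain at most one coin. If it is absent or zero, this inventory is at most $P_s$.

Similarly, after a lone slump in slot $s$, the inventory at step 6 of slot $s+r$ is at least $P_s$ if that coin is absent or one. After a lone $\ell$th large surge, the inventory at step 2 of slot $s_\ell+r$ is at most $P_{s_\ell}+Y_\ell-b_\ell$, since no coins remain.

The spike probabilities sum to at most $3S/G\le1/2$. In each of the three cases, the cost rate is the reciprocal of the probability of the spike. A later coin is independent of $P_s$. Adding the step 5 costs of the regular run, we obtain $Z\ge E[\mathrm{err}]/4$, where
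$$\mathrm{err}=\sum_{s\text{ checked}}|P_{s-r}+Q_s|+\sum_{r<s\le S-r}|P_s|+\sum_\ell(b_\ell-Y_\ell-P_{s_\ell})^+.$$
The capacities force $P_r\le0$ and $Q_{2r}\le0$, so $|Q_{2r}|\le|P_r+Q_{2r}|$. It follows that $\sum_{s\text{ checked}}|Q_s|\le\mathrm{err}$.

Let $v_j$ be the value of $z$ in its writing slot. This defines a strategy. We compare each later $z_s$ with the value of its label, using the identity
$$\hat z_s-z_{s-r}=Q_s-Q_{s-1}.$$
In round 1, the two cells of $v_j$ sum to within $|Q_{2r}|$ of one. In each round $k=2,\dots,j+1$, their sum changes by $Q_{kr+2j}-Q_{kr+2j-2}$. In each later round $k$, the value under either label of $v_j$ changes by some $Q_s-Q_{s-1}$ with $kr<s\le(k+1)r$.

All these indices are checked slots, and for a given literal each occurs at most twice. So from round $j+1$ on, the value under either label of $v_j$ is within $2\,\mathrm{err}$ of that literal. Hence $|Y_\ell-\sum_{\lambda\in C_\ell}\lambda|\le2n\,\mathrm{err}$. Since also $(b_\ell-Y_\ell)^+\le\mathrm{err}$, the loss is at most $M(2n+1)\,\mathrm{err}\le(T/4)\,\mathrm{err}$. ∎

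**Lemma 6.2.** *If the game is won, some integer policy has expected cost at most $3T^7/G$.*

*Proof.* In round 1, order each $z_s$ at capacity. Keep these values in the two cells of $v_j$ through round $j$. From round $j+1$ on, let these cells hold the values of their labels under a winning strategy. Throughout, order $y_s=B-z_s$. This is possible because $z_s$ is known by step 2. In the regular run, $P_s=0$ for all $s$, $Q_s=0$ for checked $s$, and $Y_\ell\ge b_\ell$.

If the first spike is a surge of either kind, place all later orders at capacity. If it is a slump, set all later quick orders to $0$ and all later slow orders to $B-1$. In every scenario $|\Delta_t|\le S$. Hence $N_t+\Delta_t$ is positive at step 3 and negative at step 6, and
$$N_t+\Delta_t\ge(\ell+3)H+S\qquad\text{at step 2 of slot }s_\ell+r.\tag{7}$$

The *weight* of a scenario is its number of spikes, with large surges counted twice. A scenario of weight zero costs nothing.

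*At weight at most two, nothing is charged at rate $G^2$.* Two ordinary spikes lower the inventory by at most $4H$, which (7) covers. Now consider a lone $\ell$th large surge. The charges for smaller indices precede it. At its own charge the inventory is $Y_\ell-b_\ell\ge0$. Its size is at most $(\ell+4)H+S$, so (7) covers the charges for larger indices.

*At weight one, nothing is charged at rate $G$.* After a surge in slot $s$, only later steps 3 need attention. The terms $y_j-B$ are nonpositive and vanish for $j>s$. All quick orders placed before such a step have arrived. So $\Delta_t\ge P_s+U_t-U_{t_0}$, which gives $I_t\ge0$.

After a slump in slot $s$, only later steps 6 need attention. Consider one in slot $s'+r$. The terms $y_j-B+1$ are nonnegative and vanish for $j>s$. So
$$\Delta_t+s'\le\sum_{j\le s}(y_j-B+1)+\sum_{j\le s}z_j+\kappa_{s'+r}-\kappa_s=s+\kappa_{s'+r}-\kappa_s,$$
which gives $I_t\le0$.

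At most $2S$ spikes occur, each of size at most $B$. Thus $|I_t|\le T^3$ and $\sum_t|I_t|\le T^4$ in every scenario. There are at most $2S$ possible ordinary spikes and at most $S$ possible large surges. By the union bound, the weight is at least $w$ with probability at most $(T/G)^w$, for $w=1,2,3$. The expected cost is therefore at most
$$T^4\left(\frac TG+G\Big(\frac TG\Big)^2+G^2\Big(\frac TG\Big)^3\right)\le\frac{3T^7}{G}.\qquad∎$$

**Theorem 6.3.** *Consider instances with at most one order per period and deterministic lead times in $\{0,2,L\}$, where $L$ is part of the input. Let the capacities and the linear holding and backlogging costs vary over time, let procurement be free, and let the demands be independent with at most three values each. For integer or divisible orders, it is PSPACE-hard to approximate $z^*$*

1. *within $T^k$, for every fixed $k\ge1$, even if all integers in the input are at most $T^{2k+18}$;*
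2. *within $2^{N^{1-\gamma}}$, for every fixed $\gamma>0$, where $N$ is the binary input size.*

*Proof.* By Lemmas 6.1 and 6.2, a lost game gives $z^*\ge1/(2T)$ and a won game gives $z^*\le3T^7/G$. The ratio of these bounds is $G/(6T^8)$, and all integers in the input are at most $G^2$.

For the first part take $G=\lfloor T^{k+9}\rfloor$. For the second take $G=2^{T^k}$, with $k$ an integer such that $(k+1)(1-\gamma)<k$. Then $N=O(T^{k+1})$, and the ratio exceeds $2^{N^{1-\gamma}}$ for all sufficiently large $T$. ∎

## 7 Extensions

### 7.1 Procurement costs

A capacity $u$ can be replaced by the procurement cost $\Lambda(x-u)^+$, where $\Lambda=T\max_t\{h_t^+,h_t^-\}$. Truncating an order to $u$ then saves at least as much as it adds in other costs, so $z^*$ is unchanged. Both theorems therefore hold without capacities, under the convex procurement costs of [HKM+09] and with polynomially larger coefficients.

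Theorem 5.4 also tolerates time-invariant unit prices in $[0,T^{-15}]$, which may be chosen so that faster suppliers are more expensive. Such prices add at most $T^{-12}$ to the cost of any policy, and the final inequality of the proof has room for this.

### 7.2 Compactly described policies

One might hope to compute a good policy slowly, once, and store it in a form that is quick to use. Recall that MA is the class of problems having polynomial-size proofs that can be checked in randomized polynomial time.

**Corollary 7.1.** *Suppose that every instance in Theorem 5.4 has a policy within the stated factor whose orders are computed from past demands by Boolean circuits of polynomial size. Then PSPACE = MA. The same holds for the first part of Theorem 6.3.*

*Proof.* The circuits serve as a proof that the game is won. The verifier simulates them, truncating each order to its feasible range. In both theorems the cost of a run is polynomially bounded. There is also an inverse polynomial gap between the lower bound for a lost game and the stated factor times the upper bound for a won game. By Hoeffding's inequality, polynomially many runs distinguish the two cases. ∎

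### 7.3 Integer orders

With integer orders, $z^*$ can be computed exactly in polynomial space. A recursion of depth $T$ enumerates the orders and demands of each period, and its values have a common denominator of polynomial length. Deciding whether $z^*$ is at most a given number is therefore PSPACE-complete in both models. For integer orders, our approximation problems are thus as hard as exact optimization.

We can also bound the dependence on the lead time. The exponential time hypothesis [IP01] implies that 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm.

**Corollary 7.2.** *Under the exponential time hypothesis, for no fixed $k$ can the instances of Theorem 6.3 with integer orders be approximated within $T^k$ in time $2^{o(L)}N^{O(1)}$.*

*Proof.* A 3-CNF formula is a covering game without coins. If it is satisfiable, Lemma 6.2 applies. Otherwise every $\{0,1\}$-valued strategy has loss at least one, and Lemma 6.1 gives $z^*\ge1/T$. The construction has $L=12n$. ∎

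## 8 Conclusions and Future Research

Convex costs and independent demands do not suffice for efficient approximation in single-item inventory control, unless P = PSPACE. With capacities and three lead times given in the input, there is no FPTAS even when only the demand distribution varies over time. There is no polynomial-factor approximation when costs and capacities vary as well.

Our proofs leave three cases untouched. They use the third lead time to rearrange the pipeline, so they do not decide whether two suppliers with arbitrary lead times admit an FPTAS. They use capacities to control the speed of recovery, so they do not cover uncapacitated orders with purely linear costs. Finally, they encode the game in the changing demand distributions, and we do not know whether Theorem 5.4 holds for identically distributed demands.
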